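# $\ell_1$–$\ell_q$ Multiple Kernel Multi-Task Learning for Fixed $1\le q\le2$: A Number of SVM Rounds Nearly Independent of the Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse multi-task learning with $M$ kernels, $T$ tasks and an $\ell_1$–$\ell_q$ penalty can be carried out in rounds. Each round trains one SVM per task and then updates $MT$ kernel weights. Rakotomamonjy, Flamary, Gasso and Canu state that their update converges when all Gram matrices are positive definite, and they give no rate. Cutting-plane methods on the weights reach relative error $\varepsilon$ in $O(MT\log(MT/\varepsilon))$ rounds. We give a new weight update which, for each fixed $1<q\le2$, needs only $O(M\log(MT/\varepsilon)\log(2+\log_M T))$ rounds. For $q=1$, $O(M\log^2(MT/\varepsilon))$ rounds suffice. These bounds hold for all positive semidefinite kernels and finite nonnegative convex losses, and they do not depend on the data. The whole output sequence converges even when the minimizer is not unique. At high accuracy, every deterministic method that accesses the data only through such rounds needs $\Omega(M\log(1/\varepsilon))$ of them. We count rounds only: the SVM solutions and the auxiliary computations are assumed exact.

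**Index Terms**—Multi-task learning, multiple kernel learning, mixed norm, Support Vector Machines, oracle complexity.

## I. INTRODUCTION

Related learning tasks often depend on the same few features or kernels. Mixed-norm penalties exploit this by selecting kernels jointly for all tasks [2], [3]. Rakotomamonjy et al. [1] proposed the $\ell_1$–$\ell_q$ family with $1\le q\le2$, in which $q$ sets how strongly the tasks are tied together.

Their algorithm alternates between $T$ independent SVM trainings and a closed-form update of the kernel weights. Its main guarantee [1, Proposition 3] is convergence to the minimizer when all Gram matrices are positive definite. This leaves three questions open. How many rounds of SVM training are needed? Must that number grow in proportion to the number of tasks, as the number of weights does? Can singular Gram matrices, which are the rule in feature selection, be allowed?

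We answer these questions at high accuracy. We keep the SVM step and replace the weight update. The resulting method converges linearly on every instance. For fixed $q>1$ and $T$ polynomial in $M$, its number of rounds is optimal among deterministic methods up to a constant factor.

The method rests on two ideas. First, the penalty is strictly curved except along $M$ directions, so a volume argument is needed only in dimension $M$. Second, this curvature degenerates at small weights. We compensate with a lower bound on the weights, which each task finds for itself by a short binary search.

Section II gives the framework and reviews related work. Section III presents the algorithm and the main result, Proposition 3. Section IV gives the lower bound, and Section V concludes. The longer proofs are in the Appendix.

## II. MULTI-TASK KERNEL SELECTION FRAMEWORK

### A. Framework

Let $M\ge2$ and $T\ge1$. Task $t$ has decision function $\sum_k f_{tk}+b_t$, where $f_{tk}$ lies in the reproducing kernel Hilbert space of a kernel $K_k$. For a finite, nonnegative loss $\ell$ that is convex in its first argument, put
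$$L_t(f_t)=\inf_b\;C\sum_i \ell\Big(\sum_k f_{tk}(x_{it})+b,\;y_{it}\Big).$$
By the representer theorem we may work in finite-dimensional spaces. The upper bounds use only that each $L_t$ is finite, convex and nonnegative, so the tasks may have different losses.

Write $L=\sum_tL_t$, and let $|f|=(\|f_{tk}\|)_{t,k}$ be the array of norms. Up to a rescaling of $C$, problem (6) of [1] is
$$F^*=\min_f F(f),\qquad F(f)=L(f)+\tfrac12\Omega(|f|)^2,\qquad \Omega(u)=\sum_k\Big(\sum_t u_{tk}^q\Big)^{1/q}.\tag{1}$$

In one **round**, a method chooses weights $d_{tk}$ and solves, for every task,
$$J_t(d_t)=\min_{f_t}\;L_t(f_t)+\frac12\sum_k\frac{\|f_{tk}\|^2}{d_{tk}}.\tag{2}$$
A zero weight forces $f_{tk}=0$. For the hinge loss, (2) is an SVM with kernel $\sum_kd_{tk}K_k$. The weights need not be normalized, since scaling them amounts to changing $C$.

A **wrapper** is a method that learns about the data only through the minimizers and optimal values of (2). Its other computations are not counted.

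### B. Related work

Wrappers are standard in multiple kernel learning [4]–[6]. Convergence of alternating updates is studied, without rates, in [1], [2], [7]. Beck [8] gives sublinear rates for smoothed reweighting. For $\ell_1$, $\ell_\infty$ and $\ell_p$ regression, the reweighting methods of [9], [10] have iteration bounds that do not depend on conditioning. Those bounds grow polynomially with the number of weights.

The best data-independent linear rate we know of for (1) comes from applying the center-of-gravity method [11] to the weights. It takes $O(MT\log(MT/\varepsilon))$ rounds. For $q=2$ the tasks share their weights, and the leading factor $T$ disappears. Our contribution therefore lies mainly in the range $1<q<2$.

The closest general result is that of Dong et al. [12]. They minimize a sum of convex functions with a number of oracle calls nearly linear in the total dimension of the summands. Here this corresponds to about $MT$ single-task solves, chosen one after another. Our method uses the same total up to logarithms, but arranges the solves in about $M$ rounds.

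We borrow several tools. Gibbs measures with decreasing temperature were analyzed for convex optimization by Kalai and Vempala [13]. The centroid inequality is Grünbaum's, in its log-concave form [14]. Bounding weights from below to control a quadratic subproblem appears in Christiano et al. [15]. The adversary in Section IV adapts the resisting oracle of Nemirovski and Yudin [11].

## III. ALGORITHMS FOR JOINTLY SPARSE MULTI-TASK SVM

Until Section III-C we assume $1<q\le2$, and we write $\kappa=1/(q-1)$. We use the convention $0^0=1$.

### A. A variational formulation with $M$ variables

For $u\in\mathbb R_+^{T\times M}$ and $n\in(0,\infty)^M$, define
$$S(u,n)=\sum_k n_k\Big[\frac1q\sum_t\Big(\frac{u_{tk}}{n_k}\Big)^q+1-\frac1q\Big].$$
This function is jointly convex, and Young's inequality gives $\inf_nS(u,n)=\Omega(u)$.

Each solve yields a lower bound on the loss in terms of the norms alone.

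*Proposition 1:* Let $f_t$ solve (2) with $d_t>0$. Put $a_k=\|f_{tk}\|$ and $g_k=a_k/d_{tk}$. Then the nonincreasing affine function
$$c_t(u)=L_t(f_t)-\langle g,u-a\rangle$$
satisfies $c_t(|f'_t|)\le L_t(f'_t)$ for all $f'_t$.

*Proof:* By optimality, $(-f_{tk}/d_{tk})_k$ is a subgradient of $L_t$ at $f_t$. Apply the Cauchy–Schwarz inequality in each component. ∎

We call $c_t$ a *cut*.

The algorithm begins with one round in which all weights equal $1/(MT)$. Let $J_0$ be the sum of the optimal values. Since $\|u\|_2\le\Omega(u)\le\sqrt{MT}\|u\|_2$, we have $F^*\le J_0\le MTF^*$. If $J_0=0$, then $f=0$ is optimal. Otherwise we replace $L_t(f_t)$ by $L_t(\sqrt{J_0}f_t)/J_0$, which only rescales the answers in (2). From now on,
$$J_0=1,\qquad 1/(MT)\le F^*\le1.\tag{3}$$

### B. An alternate optimization algorithm

Given $\varepsilon\in(0,1)$, set
$$K=27\cdot10^6\kappa^2,\qquad \tau_{\min}=\frac{\varepsilon}{2MT(KM+1)},\qquad \eta=\frac{\tau_{\min}}{4M},\qquad B=[\eta,2]^M.$$
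The algorithm maintains a temperature $\tau$ and a model $\Lambda$ of the loss. The model is convex, nonnegative and nonincreasing, and it satisfies $\Lambda(|f|)\le L(f)$ for all $f$. Initially $\tau=1/M$ and $\Lambda=0$. One *step* has four parts.

**(i) Average the model.** Put $\delta=M\tau$ and $s=10^3\kappa\sqrt\delta$, and define
$$h(y)=\max_{\sigma\ge s}\,(\sigma y-\sigma^2/2),\qquad H(n)=\min_{u\ge0}\;\Lambda(u)+h(S(u,n)).$$
Then $h(y)\le y^2/2$, $h'(y)=\max(y,s)$, and $H$ is convex. The minimizer $u(n)$ is unique and continuous in $n$, by strict convexity and coercivity. Let $\sigma(n)=h'(S(u(n),n))$.

Let $\mathbb E$ denote expectation under the density on $B$ proportional to $e^{-H/\tau}$. Compute
$$\bar n=\mathbb E\,n,\qquad \bar u=\mathbb E\,u(n),\qquad z_{tk}=\bar u_{tk}/\bar n_k,\qquad \sigma=\sigma(\bar n),$$
and put $G(u,n)=\sigma S(u,n)-\sigma^2/2$.

**(ii) Train the SVMs.** For levels $j=0,\dots,\bar\jmath$, where $\bar\jmath=\lceil\log_MT\rceil$, define
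$$m_j=\frac{\kappa\tau M^j}{T},\qquad z^j_{tk}=\max\Big\{z_{tk},\Big(\frac{m_j}{\sigma\bar n_k}\Big)^{1/q}\Big\},\qquad d^j_{tk}=\frac{\bar n_k(z^j_{tk})^{2-q}}{\sigma}.$$
Solving task $t$ with weights $d^j_t$ gives a solution $f^j_t$, its norms $a^j_t$ and its cut $c^j_t$. Put
$$\xi^j_{tk}=a^j_{tk}/d^j_{tk}-\sigma z_{tk}^{q-1},\qquad E^j_t=\sum_kd^j_{tk}(\xi^j_{tk})^2.$$
Call level $j$ *heavy* for task $t$ if $E^j_t\ge16M^2m_j$. Each task chooses convex coefficients $\lambda^j_t$, at most two of them nonzero:

- If level $0$ is not heavy, take $\lambda^0_t=1$.
- Otherwise, if level $\bar\jmath$ is heavy, take $\lambda^{\bar\jmath}_t=1$.
- Otherwise, find by bisection a heavy level $j$ such that $j+1$ is not heavy. Take $\lambda^j_t=16M^2m_j/E^j_t$ and $\lambda^{j+1}_t=1-\lambda^j_t$.

The bisection keeps a heavy lower end and a non-heavy upper end, so it needs no monotonicity. All tasks search at the same time. Part (ii) therefore takes $O(\nu)$ rounds, where
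$$\nu=\log(2+\log_MT).$$

**(iii) Combine the solutions.** Put $f_t=\sum_j\lambda^j_tf^j_t$ and $a_t=\sum_j\lambda^j_ta^j_t$. Put
$$c(u)=\sum_{t,j}\lambda^j_tc^j_t(u_t),\qquad \hat L=\sum_{t,j}\lambda^j_tL_t(f^j_t),\qquad E=\sum_{t,j}\lambda^j_tE^j_t,$$
$$X=\hat L+G(a,\bar n)-H(\bar n)+E/8.$$

**(iv) Update.** Replace $\Lambda$ by $\max(\Lambda,c)$. If $X>10^6\kappa\delta$, keep $\tau$. Otherwise, return $f$ if $(KM+1)\tau\le\varepsilon/(MT)$, and halve $\tau$ if not.

Every step either finds a good solution or reduces an $M$-dimensional integral by a constant factor.

*Proposition 2:* Let $H^+$ be defined like $H$, with the same $\tau$ and with model $\max(\Lambda,c)$.

1. If $X\le10^6\kappa\delta$, then $F(f)\le\min_BH+KM\tau$.
2. If $X>10^6\kappa\delta$, then $\int_Be^{-H^+/\tau}\le0.9\int_Be^{-H/\tau}$.

The proof is in Appendices A and B.

### C. Convergence

Our main result follows by running this algorithm with a vanishing ridge term. The endpoint $q=1$ uses a simpler, classical decomposition.

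*Proposition 3 (main result):* Let $M\ge2$, $T\ge1$ and $1\le q\le2$. There is a deterministic wrapper whose output $f^{(v)}$ after $v$ rounds has the following properties on every instance of (1).

**(a)** For every $\varepsilon\in(0,1)$, we have $F(f^{(v)})\le(1+\varepsilon)F^*$ whenever
$$v\ge\begin{cases}C_0\,\kappa^2M\,\log(\kappa MT/\varepsilon)\,\log(2+\log_MT),&1<q\le2,\\[2pt] C_0\,M\log^2(MT/\varepsilon),&q=1.\end{cases}$$
Here $C_0$ is an absolute constant.

**(b)** The whole sequence $f^{(v)}$ converges to the minimizer $f^\dagger$ of $F$ with the least value of $\sum_{t,k}\|f_{tk}\|^2$.

The proof is in Appendix C.

The kernel weights that [1] associates with $f\ne0$ are
$$d_{tk}(f)=\|f_{tk}\|^{2-q}\Big(\sum_{t'}\|f_{t'k}\|^q\Big)^{(q-1)/q}\Big/\,\Omega(|f|).$$
They are continuous in $f$. Hence, if $f^\dagger\ne0$, the pairs $(d(f^{(v)}),f^{(v)})$ converge to a minimizer of the joint problem in [1, Proposition 3], with no condition on the Gram matrices.

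The bounds are also unchanged when the kernels are rescaled. They therefore apply uniformly to the reweighted convex subproblems that [1] uses for $p<1$.

Some change to the update of [1] is necessary for singular Gram matrices, because of the known locking of zero weights [16]. For example, take one task, the three coordinate kernels on $\mathbb R^3$, the hinge loss and $C=1/2$. Let $(2,4,0)$ and $(20,0,200)$ be positive examples, and let the origin be negative. The loss of a linear function with coefficients $w$ is
$$\big(1-\min\{w_1+2w_2,\;10w_1+100w_3\}\big)_+.$$
With weights $1/3$, the first SVM gives $w=(1/5,2/5,0)$. The third weight then stays at zero, which forces $F\ge0.55^2/2$. Yet $w=(0,1/2,1/100)$ has $F=0.51^2/2$.

## IV. A LOWER BOUND FOR WRAPPERS

The following bound holds even under the hypotheses of [1].

*Proposition 4:* Let $M\ge2$, $T\ge1$, $1\le q\le2$ and $v\ge0$. For every deterministic wrapper using $v$ rounds, there is an instance with the hinge loss and positive definite Gram matrices on which its output satisfies
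$$\frac{F(f)}{F^*}\ge1+\frac{72^{-2\lceil(v+1)/(M-1)\rceil}}{64M^3}.$$
In particular, guaranteeing relative error $\varepsilon\le(72M)^{-6}$ requires at least $(M-1)\log(1/\varepsilon)/18$ rounds.

The proof is in Appendix D.

Fix $1<q\le2$ and let $\varepsilon\le(72M)^{-6}$. If $T$ is bounded by a fixed power of $M$, Propositions 3 and 4 show that the deterministic round complexity is
$$\Theta\big(M\log(1/\varepsilon)\big).$$
For arbitrary $T\le1/\varepsilon$, the two bounds differ only by a factor $O(\nu)$, which is doubly logarithmic in $T$.

## V. CONCLUSION

For fixed $q\in[1,2]$, the $\ell_1$–$\ell_q$ multi-task problem can be solved to high accuracy in as many SVM rounds as a single-task problem, up to logarithmic factors. No assumption on the Gram matrices or on uniqueness of the minimizer is needed.

The guarantee concerns our weight update, and gives no rate for the closed-form update of [1]. Like the center-of-gravity method, ours uses exact integrals, and we make no claim about running time. Open questions include the best dependence on $q-1$, the need for the factor $\nu$, the complexity at coarse accuracy, and the case $q>2$.

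## VI. APPENDIX

### A. Scalar inequalities

For $w,r\ge0$, let
$$D(w,r)=w^q/q-r^q/q-r^{q-1}(w-r).$$
Taylor's formula gives
$$(w-r)^2\le2\kappa\max(w,r)^{2-q}D(w,r).\tag{4}$$
For $w\ne r$ we have $|w^{q/2}-r^{q/2}|\le|w-r|\max(w,r)^{q/2-1}$. Hence
$$(w^{q/2}-r^{q/2})^2\le2\kappa D(w,r).\tag{5}$$
For $\zeta>0$, concavity of $x\mapsto x^{q/2}$ gives
$$\frac{w^q}{q}\le\frac{w^2}{2\zeta^{2-q}}+\Big(\frac1q-\frac12\Big)\zeta^q.\tag{6}$$
Finally, if $|y|\le\zeta^{q-1}/(4\kappa)$, then
$$y(w-r)\le D(w,r)+4\kappa y^2(r^{2-q}+\zeta^{2-q}).\tag{7}$$
To prove (7), put $\Delta=|w-r|$. We may assume $|y|\Delta>D(w,r)$. By (4),
$$\Delta\le2\kappa|y|(r^{2-q}+\Delta^{2-q})\le2\kappa|y|(r^{2-q}+\zeta^{2-q}+\Delta\zeta^{1-q}).$$
The last term contributes at most $\Delta/2$. So $\Delta\le4\kappa|y|(r^{2-q}+\zeta^{2-q})$, and (7) follows.

### B. Proof of Proposition 2

Write $H_{\min}=\min_BH$ and $r_{tk}(n)=u_{tk}(n)/n_k$. We omit the indices $t,k$ when they are clear.

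**1) Properties of the model.** The first-order condition at $u(n)$ is
$$\Lambda(u')-\Lambda(u(n))+\sigma(n)\langle r(n)^{q-1},u'-u(n)\rangle\ge0\qquad\text{for all }u'\ge0.$$
Equivalently,
$$\Lambda(u')+\sigma(n)S(u',n)-\frac{\sigma(n)^2}{2}\ge H(n)+\sigma(n)\sum_{t,k}n_kD\Big(\frac{u'_{tk}}{n_k},r_{tk}(n)\Big).\tag{8}$$
At $n=\bar n$ this gives $\Lambda(u')+G(u',\bar n)\ge H(\bar n)$. Since $|f|\le a$, we have $\Lambda(a)\le\Lambda(|f|)\le L(f)\le\hat L$. Therefore
$$E\le8X,\qquad \sigma\sum_{t,k}\bar n_kD\big(a_{tk}/\bar n_k,\,r_{tk}(\bar n)\big)\le X.\tag{9}$$

Next, as in [13],
$$H(\bar n)\le\mathbb EH\le H_{\min}+\delta.\tag{10}$$
The first inequality is Jensen's. For the second, contract $B$ by a factor $\theta\le1$ towards a minimizer of $H$. By convexity, $\theta^M\int_Be^{-\theta(H-H_{\min})/\tau}$ is at most its value at $\theta=1$. Its logarithmic derivative at $\theta=1$ is thus nonnegative, which is the claim.

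Strong concavity in the definition of $h$ gives
$$h(S(u(n),n))\ge G(u(n),n)+\tfrac12(\sigma(n)-\sigma)^2.$$
Also $\mathbb E[n_k(r_{tk}-z_{tk})]=0$, so
$$\mathbb ES(u(n),n)=S(\bar u,\bar n)+\sum_{t,k}\mathbb E[n_kD(r_{tk},z_{tk})].$$
Combine these with $\mathbb E\Lambda(u(n))\ge\Lambda(\bar u)$, with $\Lambda(\bar u)+G(\bar u,\bar n)\ge H_{\min}$, and with (10). This gives
$$\sigma\sum_{t,k}\mathbb E[n_kD(r_{tk},z_{tk})]+\tfrac12\mathbb E(\sigma(n)-\sigma)^2\le\delta.\tag{11}$$

**2) The case $X\le10^6\kappa\delta$.** Here $\kappa X\le s^2$. Let $P(u)=\sum_{t,k}\bar n_k(u_{tk}/\bar n_k)^q$ and $u^\circ=u(\bar n)$. Then $P(u^\circ)\le qS(u^\circ,\bar n)\le2\sigma$. By (5), (9) and the triangle inequality,
$$\big(\sqrt{P(a)}-\sqrt{P(u^\circ)}\big)^2\le2\kappa X/\sigma.$$
Since $|S(u^\circ,\bar n)-\sigma|\le s\le\sigma$, it follows that
$$|S(a,\bar n)-\sigma|\le s+4\sqrt{\kappa X}+2\kappa X/\sigma\le7s.$$
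Consequently
$$F(f)\le\hat L+\tfrac12S(a,\bar n)^2=\hat L+G(a,\bar n)+\tfrac12(S(a,\bar n)-\sigma)^2\le H_{\min}+\delta+X+\tfrac{49}{2}s^2.$$
This is at most $H_{\min}+27s^2=H_{\min}+KM\tau$, which proves part 1.

For the rest of the proof, assume $X>10^6\kappa\delta$.

**3) The cut is high at the mean.** Fix one solve at level $j$ and one coordinate. In this computation only, $a$, $d$ and $\xi$ refer to that coordinate, $g=a/d$, and $b=\sigma z^{q-1}$. We claim that
$$g(a-\bar u)+\frac{\sigma\bar n}{q}\big(z^q-(a/\bar n)^q\big)\ge\frac{d\xi^2}{4}-2m_j.\tag{12}$$

If $z^j=z$, then $\bar u=db$. By (6) with $\zeta=z$, the left side is at least
$$dg(g-b)+\tfrac12d(b^2-g^2)=\tfrac12d\xi^2.$$

If $z^j>z$, then $\sigma\bar n(z^j)^q=m_j$, so $\bar u\le\sqrt{dm_j}$ and $db^2\le m_j$. By (6) with $\zeta=z^j$, the left side is at least
$$\tfrac12dg^2-g\sqrt{dm_j}-\tfrac12m_j\ge\tfrac14dg^2-\tfrac32m_j.$$
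Since $g,b\ge0$, we have $d\xi^2\le dg^2+m_j$. This proves (12).

In each of the three cases of part (ii) of the algorithm,
$$2M\sum_j\lambda^j_tm_j\le\frac18\sum_j\lambda^j_tE^j_t+2Mm_0,\qquad \frac{\lambda^j_tE^j_t}{m_j}\le\max\Big\{16M^2,\frac{E}{\kappa\tau}\Big\}.\tag{13}$$
The second case uses $m_{\bar\jmath}\ge\kappa\tau$. The third uses $2Mm_{j+1}=\lambda^j_tE^j_t/8$.

Sum (12) with the coefficients $\lambda^j_t$. Using (13), the convexity of $S$ and $MTm_0=\kappa\delta$, we obtain
$$c(\bar u)+G(\bar u,\bar n)\ge\hat L+G(a,\bar n)+E/8-2\kappa\delta=H(\bar n)+X-2\kappa\delta.\tag{14}$$

**4) The effect of the cut at a given $n$.** Let $zn$ denote the array $(z_{tk}n_k)$, and put $\xi_{tk}=\sum_j\lambda^j_t\xi^j_{tk}$. The function
$$A(n)=c(zn)+G(zn,n)$$
is affine in $n$, and $A(\bar n)$ is the left side of (14). By $h\circ S\ge G$ and the tangent inequality for $S(\cdot,n)$ at $zn$,
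$$c(u')+h(S(u',n))\ge A(n)-R(n)-\langle\xi,u'-u(n)\rangle,\tag{15}$$
where $R(n)=|\langle\xi,u(n)-zn\rangle|$.

Put $\gamma=2\tau/X\le1/2$ and $y=8\gamma\lambda^j_t\xi^j_{tk}/\sigma$. Since $\sigma\bar n(z^j)^q\ge m_j$, inequalities (13) and (9) give
$$\frac{y^2}{(z^j)^{2q-2}}=\frac{64\gamma^2(\lambda^j_t)^2d^j(\xi^j)^2}{\sigma\bar n(z^j)^q}\le\max\Big\{\frac{4096\,\delta^2}{X^2},\frac{2048\,\tau}{\kappa X}\Big\}\le\frac1{16\kappa^2}.$$
So (7) applies with $\zeta=z^j_{tk}$, $w=u'_{tk}/n_k$ and $r=r_{tk}(n)$. Multiply it by $\sigma n_k/8$ and sum over $t$, $k$ and the at most two levels that task $t$ retains. This yields
$$\gamma\langle\xi,u'-u(n)\rangle\le\frac\sigma4\sum_{t,k}n_kD\Big(\frac{u'_{tk}}{n_k},r_{tk}\Big)+32\kappa\gamma^2Q(n),\tag{16}$$
where
$$Q(n)=\frac1\sigma\sum_{t,j,k}\lambda^j_t(\xi^j_{tk})^2\,n_k\big(r_{tk}^{2-q}+(z^j_{tk})^{2-q}\big).$$

The new model is at least $(1-\gamma)\Lambda+\gamma c$, and the left side of (8) is at most $\Lambda(u')+h(S(u',n))$. Add $1-\gamma$ times (8) to $\gamma$ times (15), and use (16). If $\sigma(n)\ge\sigma/2$, the terms in $D$ have a nonnegative total. Minimizing over $u'$ then gives
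$$H^+(n)-H(n)\ge\gamma\big[A(n)-H(n)-R(n)-32\kappa\gamma Q(n)\big].\tag{17}$$

**5) The gain occurs with constant probability.** Each entry of $u(n)-zn$ has mean zero, so $\mathbb E|u-zn|=2\,\mathbb E[n(z-r)_+]$. By (4) and the Cauchy–Schwarz inequality, for every level $j$,
$$(\mathbb E|u-zn|)^2\le8\kappa\,\bar nz^{2-q}\,\mathbb E[nD(r,z)]\le8\kappa\,d^j\sigma\,\mathbb E[nD(r,z)].$$
A second application of Cauchy–Schwarz, with (11) and (9), gives
$$\mathbb ER\le\sqrt{8\kappa\delta E}\le8\sqrt{\kappa\delta X}.$$
Concavity gives $\mathbb E[nr^{2-q}]\le\bar nz^{2-q}$, so $\mathbb EQ\le2E\le16X$.

By these bounds, (10), (11) and Markov's inequality, each of the following events fails with probability at most $1/20$:
$$H(n)\le H_{\min}+20\delta,\qquad R(n)\le160\sqrt{\kappa\delta X},\qquad Q(n)\le320X,\qquad \sigma(n)\ge\sigma/2.$$
Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$ [14]. Thus $A(n)\ge A(\bar n)$ with probability at least $1/e$. All five events hold together with probability at least $1/e-1/5>1/6$.

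On their intersection, (14) shows that the bracket in (17) is at least
$$X-22\kappa\delta-160\sqrt{\kappa\delta X}-20480\,\kappa\tau\ge X/2.$$
Hence $H^+\ge H+\tau$ there. Since $H^+\ge H$ everywhere,
$$\mathbb Ee^{-(H^+-H)/\tau}\le1-(1-e^{-1})/6<0.9.$$
This proves part 2. ∎

### C. Proof of Proposition 3

**1) A prescribed accuracy, $q>1$.** Let $f^*$ be a minimizer, and put $n^*_k=(\sum_t\|f^*_{tk}\|^q)^{1/q}$. By (3), $\sum_kn_k^*\le\sqrt2$. On the cube $\prod_k[n^*_k+\eta,\,n^*_k+2\eta]\subset B$ we have $S(|f^*|,n)\le\Omega(|f^*|)+2M\eta$. At every step, therefore,
$$H\le F^*+\tau_{\min}\quad\text{on this cube.}\tag{18}$$
The stopping rule ensures $\tau\ge\tau_{\min}$ throughout. By Proposition 2 and (18), the returned $f$ satisfies
$$F(f)\le F^*+(KM+1)\tau\le(1+\varepsilon)F^*.$$

To count the steps, consider
$$Y=\log\int_Be^{(F^*-H(n))/\tau}\,dn.$$
Initially $H\ge-s^2/2$, so $Y\le O(\kappa^2M)$. By (18), we always have $Y\ge-1-M\log(1/\eta)$.

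A step that keeps $\tau$ lowers $Y$ by at least $\log(10/9)$. At a step that halves $\tau$, Proposition 2 gives $(F^*-H)/\tau\le KM$ on $B$. Adding the cut and decreasing $s$ can only increase $H$, so this step raises $Y$ by at most $KM$.

There are $O(\log(\kappa MT/\varepsilon))$ halvings. Hence there are $O(\kappa^2M\log(\kappa MT/\varepsilon))$ steps, each of $O(\nu)$ rounds.

**2) A prescribed accuracy, $q=1$.** Normalize as in (3). Put $N=MT$, $\alpha=\varepsilon/(4N)$ and $J=\sum_tJ_t$. The function $J$ is convex and nonincreasing. By Proposition 1, $(-g_k^2/2)_k$ is a subgradient of $J_t$. Comparison with the first round gives $0\le J\le4/\varepsilon$ on $[\alpha,1]^N$.

Let $J^\circ$ be the minimum of $J$ over this box under the constraint $\|d\|_1\le1$. Take $d^*=|f^*|/\Omega(|f^*|)$, or any point of the simplex if $f^*=0$. The weights $(1-N\alpha)d^*+\alpha\mathbf 1$ show that $J^\circ\le(1+\varepsilon/3)F^*$.

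The center-of-gravity method minimizes a convex function of range $V$ on an $M$-dimensional box, to accuracy $\beta$, with $O(M\log(2+V/\beta))$ evaluations of the value and a subgradient [11]. Run it on all tasks at once, with $\beta=\alpha/T$. For any price $\theta\in[0,6]$, this gives an $\alpha$-minimizer $d(\theta)$ of $J(d)+\theta\|d\|_1$ on the box in $O(M\log(N/\varepsilon))$ rounds.

We may take $d(0)=\mathbf 1$. Comparison with the constant weights $1/(2N)$ gives $\|d(6)\|_1\le1$. Bisection therefore finds prices $\theta_1<\theta_2\le\theta_1+\alpha$ with $\|d(\theta_1)\|_1\ge1\ge\|d(\theta_2)\|_1$. For $i=1,2$,
$$J(d(\theta_i))+\theta_i\big(\|d(\theta_i)\|_1-1\big)\le J^\circ+\alpha.$$
A convex combination $d$ of these two points with $\|d\|_1=1$ thus has $J(d)\le J^\circ+2\alpha$. One more round at $d$ gives $f$ with $F(f)\le J(d)\le(1+\varepsilon)F^*$. The total is $O(M\log^2(N/\varepsilon))$ rounds.

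**3) Convergence of the whole sequence.** Write $\|f\|^2=\sum_{t,k}\|f_{tk}\|^2$. Let $\varepsilon_i=(\kappa MT)^{-2^i}$ for $i\ge0$, taking $\kappa=1$ when $q=1$.

In run $i$, apply the method above with accuracy $\varepsilon_i^2$ to the losses $L_t+\frac{\varepsilon_i}2\sum_k\|f_{tk}\|^2$. A round for these losses with weights $d$ is an ordinary round with weights $d/(1+\varepsilon_id)$. Since $\|f^\dagger\|^2\le\Omega(|f^\dagger|)^2\le2F^*$, the result $f^i$ satisfies
$$F(f^i)+\frac{\varepsilon_i}2\|f^i\|^2\le F^*+\frac{\varepsilon_i}2\|f^\dagger\|^2+2\varepsilon_i^2F^*.$$
It follows that
$$F(f^i)\le(1+3\varepsilon_i)F^*,\qquad \|f^i\|^2\le\|f^\dagger\|^2+4\varepsilon_iF^*.$$
The sequence is bounded, and each cluster point is a minimizer of least norm. That minimizer is unique, so $f^i\to f^\dagger$.

Let $f^{(v)}$ be the result of the last completed run, or $0$ before the first one ends. The bounds on the lengths of the runs grow geometrically, so their sum is within a constant factor of the last one. This proves (a) and (b). ∎

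### D. Proof of Proposition 4

Notation in this subsection is local. Give each of the tasks $2,\dots,T$ a single example, so that its loss vanishes identically. Their components can only increase $F$, so we may ignore them. Put
$$m=M-1,\qquad I=\lceil(v+1)/m\rceil,\qquad \omega=72^{-I}/(2m).$$

**1) An adversary on the simplex.** The adversary receives $mI$ points of the simplex of $\mathbb R^M$, one at a time, and creates affine functions called *pieces*. It works in phases $l=0,\dots,I-1$ of $m$ points each. Phase $l$ has radius $h_l=4^{-l}/(2m)$, slope $\beta_l=18^{-l}$ and center $c^l\in\mathbb R^m$, with $c^0=h_0\mathbf 1$.

At the start of phase $l$, it creates the pieces
$$u\mapsto\beta_l\big(\pm(u_k-c^l_k)-h_l\big),\qquad k\le m.$$
On receiving the $i$-th point $p$ of the phase, it picks the coordinate $k\le m$, not yet used in this phase, that maximizes $|p_k-c^l_k|$. It picks a sign $s_k$ with $s_k(p_k-c^l_k)\ge0$, and creates the piece
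$$u\mapsto\beta_l\Big(s_k(u_k-c^l_k)+h_l\Big(\frac12-\frac i{4m}\Big)\Big).$$
At the end of the phase it sets $c^{l+1}=c^l-\frac34h_ls$.

The boxes $c^l+[-h_l,h_l]^m$ are nested in $[0,1/m]^m$. All pieces of phase $l$ are nonpositive on the next box. Hence all pieces are nonpositive at some point $u^\circ$ of the simplex.

Let $Y$ be the largest value at $p$ among the pieces that exist once $p$ has been processed. Then $Y\ge\beta_lh_l/4\ge18\omega$. We claim that
$$\text{every later piece has value at most }Y-\omega/m\text{ at }p.\tag{19}$$
Within the same phase, this follows from the choice of $k$. For later phases, put $r=\max_{k\le m}|p_k-c^l_k|$. The pieces created at the start of the phase give $\beta_l(r-h_l)\le Y$, so $\beta_l(r+h_l)\le9Y$. By nesting, a piece of a later phase is at most $\beta_{l+1}(r+h_l)\le Y/2$ at $p$. This proves (19).

**2) The SVM instance.** On the simplex, write piece $j$ as $\langle e_j,u\rangle$ with $\|e_j\|_\infty\le2$, discarding repetitions. Put $\lambda=\omega/(16m)$ and $\rho=(\lambda\omega/4)^2$.

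The positive examples are $x_j=\mathbf 1-\lambda e_j$, and the only negative example is $x_0=0$. Take $C=8$ and
$$K_k(x,x')=x^{(k)}x'^{(k)}+\rho\,\mathbf 1\{x=x'\},$$
where $x^{(k)}$ is the $k$-th coordinate of $x$. All Gram matrices are positive definite.

When the wrapper queries $d\ne0$, pass $p=d/\|d\|_1$ to the adversary. A zero query reveals nothing, and any $p$ can be passed for it.

The SVM dual solution $\alpha$ of the completed instance is unique, and $0<\alpha_0=\sum_{j\ge1}\alpha_j\le C$. Mass can be moved freely among the positive examples. So $\alpha_j>0$ only if $x_j$ has the smallest decision value among them.

Let $\tilde p_k=p_k\sum_{j\ge1}\alpha_jx_j^{(k)}/\alpha_0$, so that $\|\tilde p-p\|_1\le2\lambda$. Omitting the bias and dividing by $\alpha_0\|d\|_1$, the decision value at $x_j$ is
$$\sum_k\tilde p_k-\lambda\langle e_j,\tilde p\rangle+\rho\,\alpha_j/\alpha_0.$$
By (19), this value for a later example exceeds the value for some existing example by at least $\lambda\omega/m-8\lambda^2-\rho>0$. Hence later examples have $\alpha_j=0$. The answer to the query is therefore the SVM solution for the examples already created, and the adversary is consistent with the completed instance.

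**3) The final error.** Decompose the wrapper's output as $f_k(x)=w_kx^{(k)}+\phi_k(x)$, with $|w_k|\le\|f_k\|$ and $|\phi_k(x)|\le\sqrt\rho\,\|f_k\|$. Pass $|w|/\|w\|_1$ to the adversary as point $v+1$, or any point if $w=0$. Choose the remaining points arbitrarily.

Some piece $j$ has value at least $\omega$ at point $v+1$. Put $\Omega=\sum_k\|f_k\|$ and $\theta=1-\lambda\omega/2$. Since $x_j\ge0$,
$$\sum_k\big(f_k(x_j)-f_k(0)\big)\le(1-\lambda\omega+2\sqrt\rho)\,\Omega=\theta\Omega.$$
For any bias, the hinge losses at $x_j$ and $x_0$ then sum to at least $(2-\theta\Omega)_+$. Therefore
$$F(f)\ge8(2-\theta\Omega)_++\Omega^2/2\ge2/\theta^2.$$
On the other hand, the linear function with coefficients $2u^\circ$ and bias $-1$ has zero loss, so $F^*\le2$. Hence
$$F(f)/F^*\ge1+\lambda\omega=1+72^{-2I}/(64m^3).$$

Finally, suppose the wrapper guarantees error $\varepsilon\le(72M)^{-6}$. Then $72^{-2I}\le64M^3\varepsilon\le72^{-2}\sqrt\varepsilon$. Since $I-1\le v/m$, we get $v\ge m\log(1/\varepsilon)/(4\log72)\ge m\log(1/\varepsilon)/18$. ∎

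## REFERENCES

[1] A. Rakotomamonjy, R. Flamary, G. Gasso, and S. Canu, "$\ell_p$–$\ell_q$ penalty for sparse linear and sparse multiple kernel multitask learning," *IEEE Trans. Neural Networks*, vol. 22, 2011.

[2] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, 2008.

[3] G. Obozinski, B. Taskar, and M. I. Jordan, "Joint covariate selection and joint subspace selection for multiple classification problems," *Statistics and Computing*, vol. 20, 2010.

[4] S. Sonnenburg, G. Rätsch, C. Schäfer, and B. Schölkopf, "Large scale multiple kernel learning," *JMLR*, vol. 7, 2006.

[5] A. Rakotomamonjy, F. Bach, S. Canu, and Y. Grandvalet, "SimpleMKL," *JMLR*, vol. 9, 2008.

[6] Z. Xu, R. Jin, I. King, and M. R. Lyu, "An extended level method for efficient multiple kernel learning," *NIPS*, 2008.

[7] M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien, "Non-sparse regularization for multiple kernel learning," arXiv:1003.0079.

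[8] A. Beck, "On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes," *SIAM J. Optim.*, vol. 25, 2015.

[9] A. Ene and A. Vladu, "Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares," arXiv:1902.06391.

[10] A. Ene, T. D. Nguyen, and A. Vladu, "Improved $\ell_p$ regression via iteratively reweighted least squares," arXiv:2510.01729.

[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," *NeurIPS*, 2022.

[13] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, vol. 31, 2006.

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

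[15] P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," *STOC*, 2011.

[16] M. Figueiredo, J. Bioucas-Dias, and R. Nowak, "Majorization–minimization algorithms for wavelet-based image restoration," *IEEE Trans. Image Processing*, vol. 16, 2007.
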